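\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\SpD}{\mathcal{D}}
\newcommand{\Pos}{\mathcal{P}}
\newcommand{\Tree}{\mathcal{T}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Sym}{Sym}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{On the Sparsity of Bi-Lipschitz Embeddings of Persistence Diagrams: Three Coordinates per Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Persistence diagrams with at most $N$ points admit a bi-Lipschitz embedding into $\ell_2$ but, as Carri\`ere and Bauer showed, not into any $\R^n$. We determine how far this impossibility extends when one counts the nonzero coordinates of each feature vector. Although the space of diagrams has dimension $2N$, we prove that $3N$ nonzero coordinates are necessary, even if finitely many further coordinates are given for free. An explicit embedding, with distortion polynomial in $N$, shows that $3N$ suffice. We also describe what happens below this threshold, for bounded diagrams whose points stay at distance at least $\varepsilon$ from the diagonal. Given enough free coordinates, the optimal distortion is $(\log\log(1/\varepsilon))^{\Theta(1)}$ with $2N$ to $3N-1$ nonzero coordinates, and $(1/\varepsilon)^{\Theta(1)}$ with fewer than $2N$.
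\end{abstract}

\section{Introduction}

Topological Data Analysis summarizes the shape of a dataset by a {\em persistence diagram}, a finite multiset of points in a half-plane. Diagrams are compared through optimal matchings, whereas learning algorithms usually operate on vectors, so a {\em feature map} into a Hilbert space is placed between the two. Ideally this map is bi-Lipschitz. The upper bound then transfers the stability of diagrams to the features, and the lower bound guarantees that distant diagrams remain distant.

Carri\`ere and Bauer~\cite[Theorem 4.4]{CB} proved that no such map takes values in $\R^n$, even for diagrams with a single point in a bounded region. Bate and Garc\'ia Pulido~\cite{BG} then constructed one with values in $\ell_2$, for diagrams with at most $N$ points. This settles the question of the dimension. However, a vector can be stored as the list of its nonzero entries, and scalar products can be computed from such lists whatever the dimension is. It is therefore natural to ask how many nonzero entries are needed. We allow $n$ unrestricted coordinates, together with infinitely many others of which at most $k$ are nonzero on any given diagram. The theorem of Carri\`ere and Bauer rules out $k=0$, and we find all the values of $k$ to which it extends.

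\paragraph*{Contributions.} The following results hold for bounded diagrams with at most $N$ points, and for every diagram distance.
\begin{itemize}
\item If $k<3N$, there is no bi-Lipschitz embedding, whatever $n$ is (Theorem~\ref{thm:lower}).
\item If $k=3N$, there is an explicit one, with $n=0$ and with distortion $O(N^{5/2})$ for the first diagram distance. It is defined on unbounded diagrams too (Theorem~\ref{thm:three}).
\item Restrict to diagrams whose points are at distance at least $\varepsilon$ from the diagonal, and let $n$ be large enough in terms of $N$. As $\varepsilon\to0$, the optimal distortion is
\[
(1/\varepsilon)^{\Theta(1)}\ \text{ if }k<2N,\qquad
\big(\log\log(1/\varepsilon)\big)^{\Theta(1)}\ \text{ if }2N\le k<3N,\qquad
\Theta(1)\ \text{ if }k\ge 3N
\]
(Theorem~\ref{thm:main}).
\end{itemize}
The threshold also has a geometric meaning: $3N$ is the least dimension of a simplicial complex containing a bi-Lipschitz copy of this $2N$-dimensional space (Corollary~\ref{cor:targets}).

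\paragraph*{Related work.} Among maps into finite dimensional spaces, there are injective ones on diagrams with at most $N$ points in a bounded region~\cite{MV2}, but none is bi-Lipschitz because the Assouad dimension is infinite~\cite{CB}. This argument says nothing once $k\ge1$, since the target then has infinite Assouad dimension too. To our knowledge, the only available restrictions on $k$ were $k\ge1$ and the topological bound $n+k\ge2N$.

Among maps into infinite dimensional spaces, those built from tent functions are naturally sparse, at least at each scale~\cite{PMK,MV2,MMV}. Mitra and Virk~\cite{MV1} showed that diagrams with at most $N$ points have asymptotic dimension $2N$. The explicit coarse embeddings of~\cite{MV2,MMV} use covers of bounded multiplicity at every scale, and are not bi-Lipschitz. Without a bound on $N$, even a coarse embedding is impossible for the bottleneck distance~\cite{BW}. The closest construction to ours is that of~\cite{BG}, which has distortion $O(N^{9/2})$ for the second diagram distance. It attaches a copy of Almgren's embedding of unordered $N$-tuples to each square of a Whitney decomposition. Its number of nonzero coordinates is thus bounded in terms of $N$, although this number is not studied there. We borrow from it the use of a Whitney decomposition with functions weighted by their scale.

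Our lower bound is inspired by the work of Buyalo and Schroeder~\cite{BS} on hyperbolic dimension. They show in particular that the hyperbolic plane has no quasi-isometric embedding into the product of a tree and a Euclidean space. Lemma~\ref{lem:hex} is a finite and quantitative statement in the same spirit. Their covers must satisfy a smallness condition on all finite unions of members, which is not available here, so we give a direct proof.

\section{Background}

\subsection{Persistence Diagrams}

In this article, a persistence diagram is a finite multiset of points $(b,d)\in\R^2$ with $b<d$. We write such a point as $q=(x,t)$, where $x=(b+d)/2$ and $t=(d-b)/2>0$, and call $t$ its {\em height}. In these coordinates, the $\ell_\infty$-distance of the birth-death plane becomes
\[|q-q'|=|x-x'|+|t-t'|,\]
and the distance from $q$ to the diagonal $\Delta$ is $t$.

\paragraph*{Notation.} For $N\ge1$, we let $\SpD_N$ be the set of diagrams with at most $N$ points. The subset $\SpD_N^L$ consists of those with births and deaths in $[-L,L]$, that is, with $|x|+t\le L$ at every point. The subset $\SpD_N^{L,\varepsilon}\subset\SpD_N^L$ consists of those whose points all have height at least $\varepsilon L$. All three sets contain the empty diagram.

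\paragraph*{Diagram distances.} In a partial matching between diagrams $D$ and $D'$, a matched pair $(q,q')$ costs $|q-q'|$ and an unmatched point costs its height. For $1\le p\le\infty$, the distance $d_p(D,D')$ is the least $\ell_p$-norm of the list of costs of a partial matching. On $\SpD_N$ we have $d_\infty\le d_p\le d_1\le 2Nd_\infty$.

As in~\cite{BG}, we also treat the diagonal as a single point, and set
\[\delta(q,q')=\min\{|q-q'|,\,t+t'\},\qquad \delta(q,\Delta)=t,\qquad\delta(\Delta,\Delta)=0.\]
List $D$ and $D'$ as sequences $(q_i)_{i\in\N}$ and $(q'_i)_{i\in\N}$, padded with copies of $\Delta$. Then
\begin{equation}\label{eq:d1}
d_1(D,D')=\min_{\sigma\in\Sym(\N)}\ \sum_i\delta(q_i,q'_{\sigma(i)}).
\end{equation}
Indeed, a partial matching extends to a permutation that pairs the unmatched points with copies of $\Delta$. Conversely, a permutation gives a partial matching of the same cost if one keeps the pairs with $\delta(q,q')=|q-q'|$.

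\subsection{Sparse bi-Lipschitz embeddings}

A map $\Phi$ from a metric space $(X,d)$ to a normed space is a {\em bi-Lipschitz embedding} if $A\,d(x,x')\le\|\Phi(x)-\Phi(x')\|\le B\,d(x,x')$ for all $x,x'$ and some $A,B>0$. Its {\em distortion} is the least possible ratio $B/A$.

\begin{defin}
For $n,k\ge0$, let $\Sigma_{n,k}$ be the set of vectors of the Hilbert space $\R^n\oplus\ell_2$ whose $\ell_2$-component has at most $k$ nonzero entries. The first $n$ coordinates are called {\em dense} and the others {\em sparse}. Given $N$ and $p$, we write $c_{n,k}(\varepsilon)$ for the infimum of the distortions of the maps $(\SpD_N^{L,\varepsilon},d_p)\to\Sigma_{n,k}$.
\end{defin}

\begin{rem}\label{rem:norms}
By scaling, $c_{n,k}(\varepsilon)$ does not depend on $L$, and we take $L=1$ when estimating it. A difference of two vectors of $\Sigma_{n,k}$ has at most $n+2k$ nonzero entries. Hence replacing the Hilbert norm by $\|\cdot\|_1$ or $\|\cdot\|_\infty$, or changing $p$, affects distortions by a factor depending only on $N$, $n$ and $k$.
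\end{rem}

In the constructions, $\Pos_k(\Omega)$ denotes the set of nonnegative functions on a countable set $\Omega$ that are nonzero at no more than $k$ elements. We regard it as a subset of $\Sigma_{0,k}$.

\section{Mapping into vectors with fewer than $3N$ nonzero coordinates}

Our first main result is the lower bound. We show that one can always add to a diagram a point that activates three new coordinates, and that is too close to the diagonal to cancel the coordinates already in use. The number three comes from a coloring argument.

\paragraph*{Colorings of the half-plane.} We use the following classical fact of plane topology, which is the continuous form of the Hex theorem~\cite{Gale}. A {\em topological rectangle} is a closed disk whose boundary is divided into four arcs, its sides.

\begin{prop}\label{prop:cross}
Let $Z$ be a closed subset of a topological rectangle, and fix two opposite sides. Then exactly one of the following holds: a connected subset of $Z$ meets both of these sides, or a path disjoint from $Z$ joins the other two sides.
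\end{prop}

\begin{defin}
Fix an integer $s\ge1$. For $j\in\Z$, cut the strip $\R\times[2^j,2^{j+1}]$ into a grid of closed squares of side $2^j/s$, with $x=0$ as a grid line. These squares are the {\em tiles of row $j$}. When finitely many tiles are colored, a {\em cluster} is a connected component of the union of the tiles of one color.
\end{defin}

\begin{lem}\label{lem:hex}
Let $M\ge s$ be an integer, let $J=1+(4M)^{48M^2}$, and let $Q=[0,4M2^J]\times[1,2^J]$. If each tile of $Q$ is colored red or blue, then some cluster has more than $M$ tiles in one row.
\end{lem}

\begin{proof}
Suppose that every cluster has at most $M$ tiles in each row. The tiles of a cluster in rows $0,\dots,j-1$ then have total width less than $M2^j$. Therefore
\begin{equation}\label{eq:thin}
\text{a connected set covered by these tiles has horizontal extent less than }M2^j.
\end{equation}
In particular, no connected red set joins the vertical sides of $[M2^J,3M2^J]\times[1,2^J]$. By Proposition~\ref{prop:cross}, a blue cluster joins a point $(x_0,1)$ of this rectangle to the top of $Q$. Define
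\[\rho(x,t)=\log_2\max\{t,\,|x-x_0|/M\}.\]
For integers $1\le i<j\le J$, the {\em arch} $\{q\in Q:i\le\rho(q)\le j\}$ is a topological rectangle. Its sides are the inner side $\rho=i$, the outer side $\rho=j$, and two {\em feet} on the line $t=1$. We say that a cluster {\em crosses} $[i,j]$ if its image under $\rho$ contains $[i,j]$. Such a cluster contains a path within the arch from the inner to the outer side. The blue cluster found above crosses $[1,J]$.

\smallskip
{\em Claim 1. At most $K=16M^2$ clusters cross $[i,i+1]$.}

A path from the inner to the outer side starts at height at most $2^i$. If it stayed strictly below that height, it would go from $|x-x_0|=M2^i$ to $|x-x_0|=M2^{i+1}$, which~\eqref{eq:thin} forbids within a cluster. So every crossing cluster meets the segment $\{t=2^i,\ |x-x_0|\le M2^{i+1}\}$. This segment meets at most $4Ms+2$ tiles of row $i$ and $8Ms+2$ tiles of row $i-1$, hence at most $K$ tiles in all.

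\smallskip
{\em Claim 2. Let $1\le m\le K$ and $\ell\ge1$ be integers. If $m$ distinct clusters cross an interval of length $(4M)^3\ell$, then $m+1$ distinct clusters cross one of its subintervals of length $\ell$.}

Let $W$ be the union of the $m$ clusters, and $W'$ the union of all the other clusters. Since $(mM+1)(\ell+2)\le(4M)^3\ell$, there are $mM+1$ subintervals of length $\ell$, with integer endpoints, at mutual distances at least $2$. The set $W$ meets the line $t=1$ in at most $mM$ tile edges, and $\rho$ varies by at most $1$ on each of them. Hence one of the subintervals has an arch $A$ whose feet are disjoint from $W$.

Every path in $A$ between the two feet starts outside $W$. By Proposition~\ref{prop:cross} it meets $W$, because $W$ contains a path in $A$ from the inner to the outer side. As the closed sets $W$ and $W'$ cover $A$, the path meets $Z=W\cap W'\cap A$. By Proposition~\ref{prop:cross} again, some connected set $Z_0\subset Z$ meets the inner and outer sides.

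A point lies in at most two clusters, one of each color. So each point of $Z_0$ lies in exactly one cluster other than the $m$ given ones. These other clusters partition $Z_0$ into finitely many relatively closed sets, and thus one of them contains $Z_0$. It crosses the subinterval, which proves the claim.

\smallskip
Since $J-1=(4M)^{3K}$, we can apply Claim 2 successively for $m=1,\dots,K$. We obtain $K+1$ clusters crossing an interval of length $1$, contrary to Claim 1.
\end{proof}

\paragraph*{Non-embeddability.} Let $0<a\le1$, and let $\Phi:\SpD_N^{1,\varepsilon}\to\Sigma_{n,k}$ satisfy
\begin{equation}\label{eq:bilip}
a\,d_\infty(D,D')\le\|\Phi(D)-\Phi(D')\|_\infty\le d_\infty(D,D')
\end{equation}
for all $D,D'$. We set
\[\eta=a/24,\qquad s=\lceil3/\eta\rceil,\qquad M=s^2\lceil5/a\rceil^{n+k+2},\qquad J=1+(4M)^{48M^2}.\]
Let $D\in\SpD_N^{1,\varepsilon}$ have fewer than $N$ points. Let $F$ consist of the dense coordinates and the coordinates that are nonzero in $\Phi(D)$, so that $|F|\le n+k$. We call a point $q=(x,t)$ {\em admissible} if $0\le x\le\frac12$, $\varepsilon\le t\le\frac12$, and every point of $D$ has height at least $2t$. A coordinate $i$ is {\em active} at such a point if
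\[i\notin F\qquad\text{and}\qquad|\Phi_i(D\cup\{q\})|>\eta t.\]

\begin{lem}\label{lem:active}
Let $\tau$ be an integer power of $2$.
\begin{enumerate}
\item[(i)] If $\tau\le(M+1)^{-2}$ and all points of $[0,\frac12]\times[\tau,2\tau]$ are admissible, then one of them has at least two active coordinates.
\item[(ii)] If $\tau\le2^{-J}$ and all points of $[0,\frac12]\times[2^{-J}\tau,\tau]$ are admissible, then one of them has at least three active coordinates.
\end{enumerate}
\end{lem}

\begin{proof}
In both cases the rectangle is a union of tiles, and we only consider these tiles. We may assume that no point of the rectangle has three active coordinates. Put
\[f(q)=\Phi(D\cup\{q\})-\Phi(D),\qquad\gamma_i(q)=|f_i(q)|/t.\]
A coordinate $i\notin F$ is active exactly when $\gamma_i>\eta$. By~\eqref{eq:bilip}, we have $\|f(q)\|_\infty\le t$ and $\|f(q)-f(q')\|_\infty\le|q-q'|$. So for $q,q'$ in a common tile,
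\begin{equation}\label{eq:osc}
|\gamma_i(q)-\gamma_i(q')|\le\frac{|q-q'|}{t}+\frac{|t-t'|}{t}\le\frac3s\le\eta.
\end{equation}

We say that a set $E$ of coordinates {\em carries} a tile if $\gamma_i\le3\eta$ on this tile for all $i\notin E$. We claim that if $|E|\le n+k+2$, then $E$ carries at most $M$ tiles of any row $j$. At the centers of these tiles, the $E$-coordinates of $f$ lie in $[-2^{j+1},2^{j+1}]^E$. Divide this cube into $\lceil5/a\rceil^{|E|}$ cubes of side less than $a2^j$, and suppose that two centers $q,q'$ fall in the same one. The coordinates of $f(q)$ and $f(q')$ outside $E$ differ by at most $6\eta\,2^{j+1}<a2^j$. Hence $d_\infty(D\cup\{q\},D\cup\{q'\})<2^j$. Leaving $q$ unmatched, or matching it with a point of $D$, costs at least $t\ge2^j$. So $q$ is matched with $q'$, and $|x-x'|<2^j$. Each small cube therefore receives at most $s^2$ centers, which proves the claim.

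We now color the tiles as follows.
\begin{itemize}
\item A tile is {\em blue} if two coordinates are active on the whole tile. Its {\em label} is this pair. By our assumption, no other coordinate is active at any point of the tile.
\item A tile is {\em red} if it is not blue and some $i\notin F$ satisfies $\gamma_i>2\eta$ on the whole tile. Every other coordinate $i'\notin F$ is then inactive at some point of the tile, so $\gamma_{i'}\le2\eta$ on the whole tile by~\eqref{eq:osc}. Its label is $\{i\}$.
\item The remaining tiles are {\em gray}. By~\eqref{eq:osc}, they are carried by $F$.
\end{itemize}
Two red tiles that intersect have the same label, as one sees at a common point, and so do two blue tiles. Moreover, a red or blue tile is carried by the union of $F$ and its label. By the claim, each row thus contains at most $M$ gray tiles, and at most $M$ tiles of any one red or blue cluster.

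For (i), suppose that no point has two active coordinates. Then no tile is blue. The tiles along the bottom of the rectangle consist of at most $M$ gray tiles and at most $M+1$ runs of at most $M$ red tiles. Their number is thus less than $(M+1)^2$. But it equals $s/(2\tau)\ge(M+1)^2$, a contradiction.

For (ii), the rectangle has $J$ rows, hence at most $MJ$ gray tiles. It contains $\lfloor1/(8M\tau)\rfloor$ copies of $2^{-J}\tau\,Q$ placed side by side, where $Q$ is as in Lemma~\ref{lem:hex}, and each is tiled in the same way as $Q$. Since $1/\tau\ge2^J\ge J^2\ge16M^2J$, there are more than $MJ$ copies. One of them has no gray tile, and its coloring contradicts Lemma~\ref{lem:hex}.
\end{proof}

We obtain the lower bound by applying this lemma $N$ times, at decreasing scales.

\begin{thm}\label{thm:lower}
Let $N\ge1$, $n,k\ge0$ and $1\le p\le\infty$. There is a constant $c>0$, depending only on $N$, $n$ and $k$, such that for all sufficiently small $\varepsilon$,
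\begin{align*}
c_{n,k}(\varepsilon)&\ge c\,\big(\log\log(1/\varepsilon)\big)^{\frac1{3(n+k+4)}}&&\text{if }k<3N,\\
c_{n,k}(\varepsilon)&\ge c\,(1/\varepsilon)^{\frac1{2N(n+k+4)}}&&\text{if }k<2N.
\end{align*}
In particular, if $k<3N$, then $(\SpD_N^L,d_p)$ has no bi-Lipschitz embedding into $\Sigma_{n,k}$, for any $n$ and any $L>0$.
\end{thm}

\begin{proof}
By Remark~\ref{rem:norms} and rescaling, it suffices to bound $1/a$ from below for a map satisfying~\eqref{eq:bilip}. Note that $M=O(a^{-(n+k+4)})$.

Suppose that $\varepsilon\le2^{-2NJ}$, and let $D_0=\emptyset$. For $r=1,\dots,N$, apply Lemma~\ref{lem:active}(ii) to $D_{r-1}$ with $\tau=2^{-(2r-1)J}$. This gives a point $q_r$ with three active coordinates, and we set $D_r=D_{r-1}\cup\{q_r\}$. The rectangle used at step $r$ has heights in $[2^{-2rJ},2^{-(2r-1)J}]$, so its points are indeed admissible. Also, the heights of the chosen points satisfy $t_{r+1}\le2^{-J}t_r\le\eta t_r$. Hence, for $r'>r$,
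\[\|\Phi(D_{r'})-\Phi(D_r)\|_\infty\le t_{r+1}\le\eta t_r.\]
The three coordinates activated at step $r$ thus remain nonzero at all later steps. In particular they belong to all later sets $F$, so the $N$ triples are disjoint. It follows that $\Phi(D_N)$ has at least $3N$ nonzero sparse coordinates.

If $k<3N$, we must therefore have $\log_2(1/\varepsilon)<2NJ$. This gives $\log\log(1/\varepsilon)=O(M^3)$, which is the first bound.

For the second, let $\lambda$ be the largest power of $2$ not exceeding $(M+1)^{-2}$, so that $1/(8M^2)\le\lambda\le\eta/2$. If $\varepsilon\le\lambda^N$, we run the same construction with Lemma~\ref{lem:active}(i) and $\tau=\lambda^r$. Again $t_{r+1}\le2\lambda t_r\le\eta t_r$, and we obtain $2N$ nonzero sparse coordinates. So $k<2N$ forces $1/\varepsilon<(8M^2)^N$.

The last assertion follows because $\SpD_N^L$ contains $\SpD_N^{L,\varepsilon}$ for every $\varepsilon$.
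\end{proof}

\section{Mapping into vectors with $3N$ nonzero coordinates}

Our second main result is that the range $k<3N$ in Theorem~\ref{thm:lower} cannot be enlarged. We first encode a single point with three nonzero coordinates. We then forget the order of the points without increasing the number of nonzero coordinates.

\paragraph*{A single point.} We triangulate the half-plane $t>0$ with vertex set $V=\{(i2^j,2^j):i,j\in\Z\}$. Each rectangle $[i2^{j+1},(i+1)2^{j+1}]\times[2^j,2^{j+1}]$ is cut into three triangles, by joining the midpoint of its bottom side to its two top corners. For a vertex $v=(x_v,t_v)$, let $\lambda_v$ be the corresponding barycentric coordinate, and set
\[\varphi(q)=\big(t_v\lambda_v(q)\big)_{v\in V}\in\Pos_3(V),\qquad\varphi(\Delta)=0.\]

\begin{lem}\label{lem:phi}
We have $\|\varphi(q)\|_1=t$ and $\frac12\delta(q,q')\le\|\varphi(q)-\varphi(q')\|_1\le3\delta(q,q')$, where $q'$ may be $\Delta$.
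\end{lem}

\begin{proof}
The equality holds because the height is an affine function. It settles the case $q'=\Delta$, and gives $\|\varphi(q)-\varphi(q')\|_1\le t+t'$ otherwise.

Up to dilations, horizontal translations and reflections, there are two triangles. On the one with vertices $(0,1),(1,1),(0,2)$, the three coordinates of $\varphi$ are $2-x-t$, $x$ and $2t-2$. On the one with vertices $(1,1),(0,2),(2,2)$, they are $2-t$, $t-x$ and $x+t-2$. In both cases $\|\partial_x\varphi\|_1=2$ and $\|\partial_t\varphi\|_1=3$. The upper bound follows.

If $\varphi(q)$ and $\varphi(q')$ have disjoint supports, their distance is $t+t'\ge\delta(q,q')$. Otherwise the supports share a vertex $u$. Every vertex $v$ in either support is equal or adjacent to $u$, so $|v-u|\le2t_v$. The identity
\[q-q'=\sum_v\big(\varphi_v(q)-\varphi_v(q')\big)\frac{v-u}{t_v}\]
then gives $|q-q'|\le2\|\varphi(q)-\varphi(q')\|_1$.
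\end{proof}

\paragraph*{Forgetting the order.} It is classical that the quotient of a simplicial complex by a group of automorphisms becomes simplicial after two barycentric subdivisions~\cite[Chapter III]{Bredon}. The next lemma is a metric version of this fact.

\begin{lem}\label{lem:sym}
Let a group $G$ act on a countable set $\Omega$, and let $k\ge1$. There are a countable set $\Omega'$ and a map $\Psi:\Pos_k(\Omega)\to\Pos_k(\Omega')$ such that, for all $u,u'$,
\[k^{-2}\min_{g\in G}\|u-gu'\|_1\le\|\Psi(u)-\Psi(u')\|_1\le4\min_{g\in G}\|u-gu'\|_1.\]
If $G$ has finitely many orbits on $\Omega^k$, then $\Omega'$ is finite.
\end{lem}

\begin{proof}
The minimum exists because $\|u-gu'\|_1$ takes finitely many values. For $u\in\Pos_k(\Omega)$ and a nonempty finite set $A\subset\Omega$, let $(\beta u)(A)$ be the Lebesgue measure of the set of $y>0$ such that $\{u>y\}=A$. The support of $\beta u$ is a chain, for inclusion, of at most $k$ sets of size at most $k$. We have
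\begin{equation}\label{eq:beta}
k^{-1}\|u-u'\|_1\le\|\beta u-\beta u'\|_1\le2\|u-u'\|_1.
\end{equation}
The first inequality follows from $u=\sum_A(\beta u)(A)\mathbf 1_A$. The second holds because the set of $y$ with $\{u>y\}\ne\{u'>y\}$ has measure at most $\|u-u'\|_1$.

Applying the same operation to $\beta u$ gives a function $\beta^2u$ on chains. Its support consists of at most $k$ nested subchains of $\supp\beta u$. Let $\Omega'$ be the set of $G$-orbits of nonempty chains of nonempty subsets of $\Omega$ of size at most $k$, and define
\[\Psi(u)(O)=\sum_{C\in O}(\beta^2u)(C)\qquad\text{for }O\in\Omega'.\]
A chain is determined by the sizes of its members and a suitable listing of its largest member, which gives the finiteness statement. Since $\beta$ commutes with $G$, the map $\Psi$ is $G$-invariant. The upper bound then follows from~\eqref{eq:beta}.

For the lower bound, we show that after replacing $u'$ by some $gu'$, distinct elements of $\supp\beta^2u\cup\supp\beta^2u'$ lie in distinct orbits. This suffices, because then
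\[\|\Psi(u)-\Psi(u')\|_1=\|\beta^2u-\beta^2u'\|_1\ge k^{-2}\|u-u'\|_1.\]
The chains in one support are nested, so they have different lengths and lie in different orbits. If no orbit meets both supports, we are done. Otherwise, let $C$ be the longest chain of $\supp\beta^2u$ whose orbit meets $\supp\beta^2u'$. Replace $u'$ by a translate such that $C\in\supp\beta^2u'$. Suppose that $C_1\in\supp\beta^2u$ and $C_2\in\supp\beta^2u'$ lie in the same orbit. Then $|C_2|=|C_1|\le|C|$, so both are subchains of $C$. The members of $C$ have pairwise different sizes, and $G$ preserves sizes. Hence $C_1=C_2$.
\end{proof}

\begin{thm}\label{thm:three}
For every $N\ge1$, there is a map $\Phi:\SpD_N\to\Sigma_{0,3N}$ with nonnegative coordinates such that
\[\frac{d_1(D,D')}{45N^{5/2}}\le\|\Phi(D)-\Phi(D')\|_2\le12\,d_1(D,D')\qquad\text{for all }D,D'\in\SpD_N.\]
\end{thm}

\begin{proof}
Let $G=\Sym(\N)$ act on the first factor of $\Omega=\N\times V$. List $D$ as a padded sequence $(q_i)$, and define $u_D\in\Pos_{3N}(\Omega)$ by $u_D(i,v)=\varphi_v(q_i)$. By~\eqref{eq:d1} and Lemma~\ref{lem:phi},
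\[\tfrac12d_1(D,D')\le\min_{g\in G}\|u_D-gu_{D'}\|_1\le3d_1(D,D').\]
Set $\Phi(D)=\Psi(u_D)$, with $\Psi$ from Lemma~\ref{lem:sym}. Then $\|\Phi(D)-\Phi(D')\|_1$ lies between $d_1(D,D')/(18N^2)$ and $12d_1(D,D')$. This difference has at most $6N$ nonzero entries, and $18\sqrt6<45$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:three} also settle the embedding problem for two other classes of targets. We realize a countable simplicial complex in $\ell_2$ by placing its vertices at the unit coordinate vectors, and we give it the induced metric.

\begin{cor}\label{cor:targets}
Let $N\ge1$, $L>0$ and $1\le p\le\infty$.
\begin{enumerate}
\item[(i)] The least dimension of a simplicial complex into which $(\SpD_N^L,d_p)$ has a bi-Lipschitz embedding is $3N$.
\item[(ii)] The space $(\SpD_N^L,d_p)$ has a bi-Lipschitz embedding into a Banach space if and only if that space is infinite dimensional.
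\end{enumerate}
\end{cor}

\begin{proof}
(i) Rescale the map of Theorem~\ref{thm:three} so that $\|\Phi\|_1\le1$ on $\SpD_N^L$, and append the coordinate $1-\|\Phi\|_1$. The image then lies in a complex of dimension $3N$. Conversely, consider an embedding into a complex of dimension $k$. Some coordinate is positive at the empty diagram, hence on all of $\SpD_N^{L'}$ for small $L'$. Declaring this coordinate dense gives an embedding of $\SpD_N^{L'}$ into $\Sigma_{1,k}$, so $k\ge3N$.

(ii) Necessity is the theorem of Carri\`ere and Bauer, that is, the case $k=0$ of Theorem~\ref{thm:lower}. By a classical theorem of Mazur, every infinite dimensional Banach space contains a normalized basic sequence $(e_i)$. Such a sequence satisfies $c\|w\|_\infty\le\|\sum_iw_ie_i\|\le\|w\|_1$ for some $c>0$ and all finitely supported $w$. By Remark~\ref{rem:norms}, the map $D\mapsto\sum_i\Phi_i(D)e_i$ is bi-Lipschitz.
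\end{proof}

\section{Mapping into vectors with $2N$ nonzero coordinates}

Our third main result is that the double logarithm in Theorem~\ref{thm:lower} cannot be improved, apart from its exponent. Two sparse coordinates per point will narrow down its position to a few candidate regions, and dense coordinates will then locate it among them.

We fix an integer $\nu\ge1$, and set $m=\lceil\log_2(2\nu)\rceil$ and $H=[0,2^\nu]\times[1,\infty)$. For an interval $I$, we let $r_I(x)$ be the distance from $x$ to $\R\setminus I$.

\begin{lem}\label{lem:tree}
There is a finite binary tree $\Tree$ of closed intervals, with root $[0,2^\nu]$ and leaves of length $1$, in which every other interval is cut at one point into its two children, and such that for all $x\in\R$ and $y>0$,
\begin{equation}\label{eq:count}
\big|\{I\in\Tree:y\le r_I(x)\le2y\}\big|\le2m.
\end{equation}
\end{lem}

\begin{proof}
Given an interval $P$ of length $2^j$ with $1\le j\le\nu$, cut it at the points at distance $1,2,4,\dots,2^{j-1}$ from either end. This gives $2j$ {\em pieces}, whose lengths are powers of $2$. A piece of length greater than $1$ is at distance equal to its length from $\R\setminus P$. Repeatedly splitting the list of pieces into two nearly equal halves gives a binary tree of intervals, of height at most $m$, with root $P$ and with the pieces as leaves. We do this for $P=[0,2^\nu]$, and then recursively for each piece of length greater than $1$. This defines $\Tree$. We call the root and all the pieces {\em principal}.

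Fix $x$. The intervals with $r_I(x)>0$ form a descending path from the root, along which $r_I(x)$ is nonincreasing. Any $m$ consecutive intervals of this path include a principal one. If $P'$ is a piece of $P$ that lies on the path and is not a leaf, then
\[r_P(x)\ge r_{P'}(x)+\mathrm{length}(P')\ge3r_{P'}(x).\]
The intervals counted in~\eqref{eq:count} are consecutive on the path. If there were more than $2m$ of them, they would include two principal intervals that are not leaves. Their values of $r_I(x)$ would differ by a factor of at least $3$, which is impossible within $[y,2y]$.
\end{proof}

\begin{lem}\label{lem:psi}
There is a map $\psi:H\to\Pos_2(\Tree)$ with the following properties.
\begin{enumerate}
\item[(a)] $\|\psi(q)\|_1=t$ and $\|\psi(q)-\psi(q')\|_1\le20m\,\delta(q,q')$.
\item[(b)] If $\psi_I(q)>0$, then $x\in I$, the interval $I$ is not a leaf, and both of its children $I'$ satisfy $r_{I'}(x)<2t$. Moreover, $r_I(x)>t$ unless $I$ is the root.
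\end{enumerate}
\end{lem}

\begin{proof}
Let $\chi(y)=\min\{1,\max\{0,y-1\}\}$, and let $h(q)=\sum_I\chi(r_I(x)/t)$, where the sum is over all $I\in\Tree$ except the root. If $I$ has depth $j$, the root having depth $0$, we set
\[\psi_I(q)=\begin{cases}t\max\{0,\,1-|h(q)-j|\}&\text{if }x\in I,\\0&\text{otherwise.}\end{cases}\]

Suppose that $j\ge1$ and $h(q)>j-1$. Then at least $j$ terms of $h(q)$ are nonzero. Their intervals lie on a descending path, so some interval $I$ of depth $j$ has $r_I(x)>t$. It is the only interval of depth $j$ containing $x$, since intervals of equal depth have disjoint interiors. Thus each integer $j\ge0$ with $|h(q)-j|<1$ accounts for exactly one nonzero coordinate of $\psi(q)$. This shows that $\psi(q)\in\Pos_2(\Tree)$ and $\|\psi(q)\|_1=t$, and it proves the last assertion of (b).

A leaf is not the root and has $r_I\le\frac12<t$, so its coordinate vanishes. If $I$ has depth $j$ and a child with $r_{I'}(x)\ge2t$, then $j+1$ terms of $h(q)$ equal $1$, so $\psi_I(q)=0$. This completes the proof of (b).

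On a horizontal or vertical line, $h$ is continuous and piecewise smooth. By~\eqref{eq:count}, at most $2m$ of its terms have a nonzero derivative at any given point, and each such derivative is at most $2/t$ in absolute value. So $t\max\{0,1-|h-j|\}$ is Lipschitz with constant $4m+1\le5m$. The same holds for $\psi_I$, because by (b) it vanishes above the endpoints of $I$ when $I$ is not the root. At most four coordinates of $\psi(q)-\psi(q')$ are nonzero, so its $\ell_1$-norm is at most $20m|q-q'|$. This norm is also at most $t+t'$, which proves (a).
\end{proof}

We now add six dense coordinates. They rely on the standard fact that a vector with known small support is determined by a few of its moments.

\begin{lem}\label{lem:zeta}
There is a map $z:H\to[0,\infty)^6$ such that $\zeta=(z,\psi)$, extended by $\zeta(\Delta)=0$, satisfies
\[C^{-1}m^{-5}\,\delta(q,q')\le\|\zeta(q)-\zeta(q')\|_1\le Cm^5\,\delta(q,q')\]
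on $H\cup\{\Delta\}$, where $C$ is an absolute constant.
\end{lem}

\begin{proof}
We call $q,q'\in H$ {\em related} if $t/2\le t'\le2t$ and the supports of $\psi(q)$ and $\psi(q')$ intersect. Every point is related to itself. With $\varphi$ as in Lemma~\ref{lem:phi}, we say that two distinct vertices $v,v'\in V$ {\em conflict} if $\varphi_v(q)>0$ and $\varphi_{v'}(q')>0$ for some related points $q,q'$.

We claim that each vertex $v$ conflicts with $O(m)$ others. If $\varphi_v(q)>0$, then
\begin{equation}\label{eq:star}
t_v/2\le t\le2t_v\qquad\text{and}\qquad|x-x_v|\le t_v.
\end{equation}
So $x$ is within $t_v/4$ of one of the five numbers $\xi=x_v+it_v/2$, $i=-2,\dots,2$. Suppose also that $\psi_I(q)>0$, where $I$ is not the root. By Lemma~\ref{lem:psi}(b), we have $r_I(\xi)\ge t_v/4$, and $r_{I'}(\xi)<8t_v$ for both children $I'$. For each $\xi$, at most $10m$ intervals have $r_I(\xi)\in[t_v/4,8t_v]$, by~\eqref{eq:count}. At most one interval has $r_I(\xi)>8t_v$ while both of its children have $r_{I'}(\xi)<8t_v$. Hence there are $O(m)$ possibilities for $I$, counting the root.

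Fix one of them. If $\psi_I(q')>0$ and $t/2\le t'\le2t$, then $t_v/4\le t'\le4t_v$. By Lemma~\ref{lem:psi}(b), $x'$ is within $8t_v$ of one of the three endpoints of the children of $I$. By~\eqref{eq:star} applied to $v'$ and $q'$, this leaves $O(1)$ possibilities for $v'$, and the claim follows.

Greedy coloring now gives positive integers $\kappa(v)=O(m)$ that differ on conflicting vertices. We define
\[z_l(q)=\sum_{v\in V}\kappa(v)^l\varphi_v(q),\qquad l=0,\dots,5.\]
Note that $z_0(q)=t$. The upper bound on $\zeta$ follows from Lemmas~\ref{lem:phi} and~\ref{lem:psi}, and the lower bound is clear when one of the points is $\Delta$.

If $q$ and $q'$ are unrelated, then either $|z_0(q)-z_0(q')|\ge(t+t')/3$ or $\|\psi(q)-\psi(q')\|_1=t+t'$. The lower bound follows in both cases.

If they are related, let $w=\varphi(q)-\varphi(q')$ and $U=\supp\varphi(q)\cup\supp\varphi(q')$. The set $U$ has at most six vertices, and they conflict pairwise. For $v\in U$, write
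\[\Lambda(X)=\prod_{v'\in U\setminus\{v\}}\big(X-\kappa(v')\big)=\sum_{l=0}^5b_lX^l.\]
Then $|b_l|=O(m^5)$, and $\Lambda(\kappa(v))$ is a nonzero integer. Therefore
\[|w_v|\le\big|w_v\Lambda(\kappa(v))\big|=\Big|\sum_{l=0}^5b_l\big(z_l(q)-z_l(q')\big)\Big|\le O(m^5)\,\|z(q)-z(q')\|_1.\]
Since $\delta(q,q')\le2\|w\|_1$ by Lemma~\ref{lem:phi}, the proof is complete.
\end{proof}

To pass to $N$ points, we must record which dense coordinates belong with which sparse ones, using only a bounded number of dense coordinates in total. We do this by remembering only the relative order of the sparse coordinates.

\begin{prop}\label{prop:two}
For every $N\ge1$, there are $n_0$ and $C_N$, depending only on $N$, such that for all sufficiently small $\varepsilon$,
\[c_{n_0,2N}(\varepsilon)\le C_N\big(\log\log(1/\varepsilon)\big)^{10}\qquad\text{and}\qquad c_{n_0,0}(\varepsilon)\le C_N/\varepsilon.\]
\end{prop}

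\begin{proof}
By Remark~\ref{rem:norms}, we may work with $d_1$ and the $\ell_1$-norm. After a translation and a dilation, the diagrams of $\SpD_N^{1,\varepsilon}$ have their points in $H$, with $\nu=\lceil\log_2(2/\varepsilon)\rceil$. Thus $m=O(\log\log(1/\varepsilon))$.

Identify $\Tree$ with an arbitrary subset of $\Q$ of the same size, and let $\Omega=\N\times(\{0,\dots,5\}\sqcup\Q)$. Let $G$ be the product of $\Sym(\N)$ and the group of increasing bijections of $\Q$, the latter fixing the six extra symbols. The orbit of a tuple in $\Omega^{8N}$ is determined by the equalities among its first entries, the occurrences of the six symbols, and the relative order of its rational entries. So there are finitely many orbits. Lemma~\ref{lem:sym}, with $k=8N$, gives a map $\Psi$ into a space whose dimension is finite and depends only on $N$.

For a diagram $D$ listed as $(q_i)$, define $u_D\in\Pos_{8N}(\Omega)$ by $u_D(i,\cdot)=\zeta(q_i)$, and set
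\[S_D=\sum_{q\in D}\psi(q)\in\Pos_{2N}(\Q),\qquad\Phi(D)=\big(\Psi(u_D),\,S_D\big).\]
The first component is the dense part of $\Phi$, and the second is the sparse part. By~\eqref{eq:d1} and Lemmas~\ref{lem:sym} and~\ref{lem:zeta}, $\Phi$ is $O(m^5)$-Lipschitz.

For the lower bound, let $e=\|\Phi(D)-\Phi(D')\|_1$. By Lemma~\ref{lem:sym}, there are a permutation $\sigma$ and an increasing bijection $g$ such that
\[\|u_D-\sigma gu_{D'}\|_1\le64N^2e.\]
Summing over $i\in\N$ gives $\|S_D-gS_{D'}\|_1\le64N^2e$. Hence $\|S_{D'}-gS_{D'}\|_1\le e'$, where $e'=65N^2e$. Since $S_{D'}$ has at most $2N$ nonzero values, there is $y\in\{0,e',\dots,2Ne'\}$ such that none of them lies in $(y,y+e']$. Consider the finite set
\[X=\{S_{D'}>y\}=\{S_{D'}>y+e'\}.\]
For $I\in X$, we have $S_{D'}(g^{-1}I)\ge S_{D'}(I)-e'>y$. So the increasing map $g^{-1}$ sends $X$ into itself, and therefore fixes it pointwise. The entries of $u_{D'}$ on $\N\times(\Q\setminus X)$ have sum at most $2Ny\le4N^2e'$. It follows that $\|gu_{D'}-u_{D'}\|_1\le8N^2e'$, and thus
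\[\|u_D-\sigma u_{D'}\|_1\le64N^2e+8N^2e'\le584N^4e.\]
By~\eqref{eq:d1} and Lemma~\ref{lem:zeta}, $d_1(D,D')\le584\,CN^4m^5e$. This proves the first estimate.

For the second, we return to the original coordinates, in which $|x|\le1$ and $\varepsilon\le t\le1$. Set $\zeta_0(q)=(t,\,t(1+x))$ and $\zeta_0(\Delta)=0$. Using $t|x-x'|\le|t(1+x)-t'(1+x')|+2|t-t'|$ for the lower bound, we get
\[\tfrac\varepsilon3\,\delta(q,q')\le\|\zeta_0(q)-\zeta_0(q')\|_1\le3\,\delta(q,q').\]
We then argue as in Theorem~\ref{thm:three}, with $\zeta_0$ in place of $\varphi$ and $\Omega=\N\times\{1,2\}$. The group $\Sym(\N)$ has finitely many orbits on $\Omega^{2N}$, so the target has finite dimension depending only on $N$. We let $n_0$ be the larger of the two dimensions obtained in this proof.
\end{proof}

The last map in this proof is Lipschitz and injective on all of $\SpD_N^1$, and has at most $2N$ nonzero coordinates. The additional $N$ coordinates required by Theorem~\ref{thm:lower} are thus due to the lower Lipschitz bound, and not to injectivity.

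Combining Theorem~\ref{thm:lower}, Theorem~\ref{thm:three} and Proposition~\ref{prop:two} gives the three regimes.

\begin{thm}\label{thm:main}
Fix $N\ge1$, $1\le p\le\infty$, $k\ge0$ and $n\ge n_0(N)$. As $\varepsilon\to0$,
\[
c_{n,k}(\varepsilon)=\begin{cases}
(1/\varepsilon)^{\Theta(1)}&\text{if }k<2N,\\[2pt]
\big(\log\log(1/\varepsilon)\big)^{\Theta(1)}&\text{if }2N\le k<3N,\\[2pt]
\Theta(1)&\text{if }k\ge3N,
\end{cases}
\]
where the implied constants depend only on $N$, $n$ and $k$. The lower bounds, and the third case, hold for every $n\ge0$.
\end{thm}

\section{Conclusion}

The impossibility theorem of Carri\`ere and Bauer extends from finite dimensional feature maps to all feature maps with fewer than $3N$ nonzero sparse coordinates, and it stops exactly there. The obstruction has two parts of very different strengths. Going below two coordinates per point costs a power of $1/\varepsilon$ in distortion. Giving up only the third costs a power of $\log\log(1/\varepsilon)$, provided enough dense coordinates are available.

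The thresholds $2N$ and $3N$ are exact, but we have not determined the exponents in the first two cases of Theorem~\ref{thm:main}. We have also not optimized the number $n_0(N)$ of dense coordinates, which is large in our construction, or the factor $N^{5/2}$ in Theorem~\ref{thm:three}. It would be interesting to know whether the best Hilbert distortion of $\SpD_N$ can be attained, up to a constant factor, with $O(N)$ nonzero coordinates.

\end{document}
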